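\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[The floating body and a tangent line]{The floating body, the
hyperplane conjecture and a tangent line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Fresen's theorem that the hyperplane conjecture is
equivalent to a uniform bound on the floating bodies $K_\delta$ of isotropic
convex bodies of unit volume, for one or for every fixed
$\delta\in(0,e^{-1})$. Both directions come from a tangent line to the
logarithm of the volume of a cap, and the only non-elementary input is the
Brunn--Minkowski inequality. The same tangent line gives short proofs of
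Fresen's two estimates for the distance between $K$ and $K_\delta$.
\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^d$ be a convex body and let $0<\delta<1$. The \textit{convex
floating body} of $K$ (see \cite{BL} and \cite{SW}) is
\[
K_\delta=\bigcap\{\mathfrak H:\vol_d(\mathfrak H\cap K)\geq
(1-\delta)\vol_d(K)\},
\]
where $\mathfrak H$ ranges over closed half-spaces. Call $K$
\textit{isotropic} if a uniformly distributed point of $K$ has mean zero and
covariance matrix $L_K^2I_d$ for some $L_K>0$, and write $B(0,r)$ for the
closed Euclidean ball of radius $r$. We are concerned with three statements,
the first of which is Bourgain's hyperplane conjecture \cite{Bo}.

\begin{itemize}
\item $\Lambda_{\mathcal H}$: for some $c>0$, every convex body of unit
volume, in every dimension $d$, has a hyperplane section of
$(d-1)$-dimensional volume at least $c$.

\item $\Lambda_1$: for some $\delta\in(0,e^{-1})$ and some $r>0$, every
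isotropic convex body $K$ of unit volume, in every dimension, satisfies
$K_\delta\subset B(0,r)$.

\item $\Lambda_2$: the same holds for each $\delta\in(0,e^{-1})$, with $r$
depending only on $\delta$.
\end{itemize}

\begin{theorem}[Fresen \cite{Fr}]
The statements $\Lambda_{\mathcal H}$, $\Lambda_1$ and $\Lambda_2$ are
equivalent.
\end{theorem}

The proof in \cite{Fr} compares $K_\delta$ with the ball of radius $L_K$
(for symmetric bodies, see also \cite{MP}). To do so it quotes three
estimates for log-concave distributions from \cite{LV} and \cite{Kl}:
Gr\"unbaum's inequality, an upper bound for the density and a tail bound. It
then appeals to the known equivalence of $\Lambda_{\mathcal H}$ with the
boundedness of $L_K$. There is now a second route, since Klartag and Lehec
\cite{KL}, building on a bound of Guan \cite{Gu}, have proved that $L_K$ is
bounded for bodies of unit volume. All three statements are therefore true.
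However, even the recent short proofs of this fact (\cite{KL2}, \cite{KM})
rely on stochastic localization or on optimal transport.

The proof below quotes none of these results. Its main point is that
\textit{a hyperplane which cuts off volume $\delta$ and passes near the
centroid is itself a large section}. Precisely, if $K$ has unit volume and
$\delta<e^{-1}$, then for any hyperplane cutting off volume $\delta$,
\[
(\text{distance to the centroid})\times(\text{volume of the section})
\geq\delta\log\frac1{e\delta}.
\]
This leads from $\Lambda_1$ directly to $\Lambda_{\mathcal H}$, with no
estimate of $L_K$ and no need to show first that $K_\delta$ is non-empty. It
is proved by taking the expectation of a tangent line inequality, and
integrating the same inequality gives the converse.

The one dimensional ideas involved have a history. Gr\"unbaum's inequality
\cite{Gr} can be proved by applying Jensen's inequality to the logarithm of
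a distribution function. This is done by Fradelizi, Langharst, Liu, Mar\'in
Sola and Tang \cite[Lemma 2.1]{FL}, and the device is much older in
reliability theory \cite{BP}. Our step is to move the tangent line implicit
in that proof from the mean to the $\delta$-quantile, and to keep its slope,
which measures the section. Bounds on a density in terms of moments are also
classical (see \cite{BM}, \cite{He}, \cite{LV}, and \cite{GM} for a
comparison with two-sided exponential laws). What we offer is thus a shorter
argument for theorem 1, and we claim no priority for the one dimensional
inequalities themselves.

The other two theorems of \cite{Fr} follow quickly as well. They involve the
\textit{logarithmic Hausdorff distance} $d_{\mathfrak L}(K,L)$, which is the
infimum of those $\lambda\geq1$ such that
\[
\lambda^{-1}(K-x)+x\subset L\subset\lambda(K-x)+x
\]
for some $x\in\mathrm{int}(K\cap L)$, and the \textit{Banach--Mazur
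distance} $d_{BM}(K,L)$, which is the infimum of those $\lambda\geq1$ such
that $K\subset TL\subset\lambda(K-x)+x$ for some point $x$ and some affine
map $T$.

\begin{theorem}
If $K\subset\R^d$ is a convex body and $0<\delta\leq8^{-d}$, then $K_\delta$
has non-empty interior, and both $d_{\mathfrak L}(K,K_\delta)$ and
$d_{BM}(K,K_\delta)$ are at most $1+5\delta^{1/d}$.
\end{theorem}

\begin{theorem}
If $K\subset\R^d$ is a convex body and $0<\delta<e^{-1}$, then $K_\delta$
has non-empty interior and
\[
d_{\mathfrak L}(K,K_\delta)\geq\frac{\sqrt d}{12\log(2/\delta)}.
\]
\end{theorem}

In \cite{Fr}, theorem 2 has the constants $8$ and $24$ in place of $5$, and
theorem 3 has the order $d^{1/4}$. The argument there also gives $\sqrt d$
if it is combined with \cite{KL}. Here no bound on $L_K$ is needed.

\section{Preliminaries}

We use the Brunn--Minkowski inequality in the following form (see
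\cite{Ba}): for convex bodies $P,Q\subset\R^d$ and $0<\lambda<1$,
\begin{equation}
\vol_d(\lambda P+(1-\lambda)Q)\geq\vol_d(P)^\lambda\vol_d(Q)^{1-\lambda}.
\label{BM}
\end{equation}

Let $K$ have unit volume and centroid $0$, and let $X$ be uniformly
distributed in $K$. Given $\theta\in S^{d-1}$, let $[a,b]$ be the range of
$Y=\langle X,\theta\rangle$ and put
\[
\psi(t)=\vol_{d-1}\{x\in K:\langle x,\theta\rangle=t\},\qquad
A(t)=\PP(Y\geq t)=\int_t^\infty\psi(s)\,ds,
\]
where $\vol_0$ counts points. The function $\psi$ is positive on $(a,b)$ and
continuous on $[a,b]$. (Compactness gives upper semicontinuity, and
shrinking a section towards other points of $K$ gives lower semicontinuity.)
Hence $A$ decreases strictly from $1$ to $0$ on $[a,b]$, and $A'=-\psi$ on
$(a,b)$. Since $\PP(A(Y)\leq A(t))=A(t)$, the random variable $A(Y)$ is
uniformly distributed on $[0,1]$.

For a given $\delta\in(0,1)$, define $t_\theta\in(a,b)$ by
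$A(t_\theta)=\delta$. The definition of the floating body then reads
\begin{equation}
K_\delta=\{x\in\R^d:\langle x,\theta\rangle\leq t_\theta
\text{ for all }\theta\in S^{d-1}\}.
\label{float}
\end{equation}
In particular, $K_\delta\subset B(0,r)$ if every $t_\theta\leq r$, and
$K_\delta\supset B(0,r)$ if every $t_\theta\geq r$.

Invertible affine maps $T$ preserve half-spaces and ratios of volumes, so
$(TK)_\delta=T(K_\delta)$. If $\Sigma$ is the covariance matrix of $X$, then
$T=(\det\Sigma)^{1/(2d)}\Sigma^{-1/2}$ preserves volume and $TK$ is
isotropic.

\section{The hyperplane conjecture}

By convexity, the caps $C_t=\{x\in K:\langle x,\theta\rangle\geq t\}$
satisfy $\lambda C_s+(1-\lambda)C_t\subset C_{\lambda s+(1-\lambda)t}$. So
$\log A$ is concave on $(a,b)$ by (\ref{BM}), and it lies below its tangent
lines:
\begin{equation}
\log A(t)\leq\log A(s)-\frac{\psi(s)}{A(s)}\,(t-s),\qquad s,t\in(a,b).
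\label{tangent}
\end{equation}

\begin{lemma}
Let $K$ be a convex body of unit volume with centroid $0$, and let
$\theta\in S^{d-1}$. Then
\begin{align}
s\,\psi(s)&\geq A(s)\log\frac1{eA(s)}&&\text{for }a<s<b,\label{lower}\\
\psi(s)^2\,\E Y^2&\leq2&&\text{for }a\leq s\leq b.\label{upper}
\end{align}
\end{lemma}

\begin{proof}
Let $a<s<b$. Put $t=Y$ in (\ref{tangent}) and take expectations. As $\E Y=0$
and $\E\log A(Y)=\int_0^1\log u\,du=-1$, we get
$-1\leq\log A(s)+s\psi(s)/A(s)$. This is (\ref{lower}).

Since $A(s)\leq1$, inequality (\ref{tangent}) also gives
$\PP(Y\geq s+u)\leq\PP(Y\geq s)e^{-u\psi(s)}$ for $u>0$ (the left side
vanishes if $s+u\geq b$). Adding the same bound for $-\theta$ and $-s$
yields
\begin{equation}
\PP(|Y-s|\geq u)\leq e^{-u\psi(s)}.
\label{tail}
\end{equation}
Therefore
\[
\E Y^2\leq\E(Y-s)^2\leq\int_0^\infty2ue^{-u\psi(s)}\,du=\frac2{\psi(s)^2}.
\]
This is (\ref{upper}), which extends to $s=a$ and $s=b$ by continuity.
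\end{proof}

\begin{proof}[Proof of theorem 1]
The implication $\Lambda_2\Rightarrow\Lambda_1$ is trivial.

Assume that $\Lambda_1$ holds with constants $\delta$ and $r$. Let $K$ be
any convex body of unit volume, translated so that its centroid is $0$. A
volume preserving linear map makes $K$ isotropic, and so carries $K_\delta$
into $B(0,r)$. Thus $K_\delta$ has too little volume to contain $B(0,2r)$,
and by (\ref{float}) there is a direction $\theta$ with $t_\theta<2r$. In
this direction (\ref{lower}) gives
\[
2r\,\psi(t_\theta)\geq t_\theta\,\psi(t_\theta)\geq
\delta\log\frac1{e\delta}.
\]
So $\Lambda_{\mathcal H}$ holds with
$c=\frac{\delta}{2r}\log\frac1{e\delta}$, which is positive because
$\delta<e^{-1}$.

Assume that $\Lambda_{\mathcal H}$ holds with constant $c$. Let
$\delta\in(0,e^{-1})$ and let $K$ be isotropic of unit volume, so that
$\E Y^2=L_K^2$ in every direction. Applying (\ref{upper}) to a section of
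volume at least $c$ gives $L_K\leq\sqrt2/c$. In any direction with
$t_\theta>0$, Chebyshev's inequality gives
$\delta=\PP(Y\geq t_\theta)\leq L_K^2/t_\theta^2$. Hence every $t_\theta$ is
at most $r=c^{-1}\sqrt{2/\delta}$, and $K_\delta\subset B(0,r)$ by
(\ref{float}). This proves $\Lambda_2$.
\end{proof}

\section{Small perturbations}

At $s=0$, inequality (\ref{lower}) reduces to Gr\"unbaum's bound
$A(0)\geq e^{-1}$. We apply this to small homothetic copies of $K$ lying
inside $K$. Pafis \cite[Section 5]{Pa} uses the same copies to estimate the
Cram\'er transform, and deduces from that estimate an inclusion similar to
the one below.

\begin{proof}[Proof of theorem 2]
By affine invariance, let $K$ have unit volume and centroid $0$. Put
$\varepsilon=(e\delta)^{1/d}$, so that
$\varepsilon\leq3\delta^{1/d}\leq3/8$. For $x\in K$ and
$\theta\in S^{d-1}$, convexity gives
\[
(1-\varepsilon)x+\varepsilon C_0\subset C_t,\qquad
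t=(1-\varepsilon)\langle x,\theta\rangle.
\]
Thus $A(t)\geq\varepsilon^dA(0)\geq\delta$, which means that
$t\leq t_\theta$. By (\ref{float}),
\[
(1-\varepsilon)K\subset K_\delta\subset K.
\]
So $0$ is an interior point of $K_\delta$, and both distances are at most
\[
(1-\varepsilon)^{-1}\leq1+\tfrac85\varepsilon\leq1+5\delta^{1/d}.\qedhere
\]
\end{proof}

\section{Large perturbations}

We measure both $K$ and $K_\delta$ in units of $L_K$, which then cancels.

\begin{proof}[Proof of theorem 3]
By affine invariance, let $K$ be isotropic of unit volume. We claim that for
every $\theta\in S^{d-1}$,
\begin{equation}
\frac{L_K}{\sqrt2}\,\delta\log\frac1{e\delta}\leq t_\theta\leq
6L_K\log\frac2\delta.
\label{radii}
\end{equation}
The first inequality follows from (\ref{lower}) and (\ref{upper}) at
$s=t_\theta$. For the second, Chebyshev's inequality gives
$\PP(|Y|<2L_K)\geq3/4>4/6$, so there is $s\in(a,b)$ with $|s|<2L_K$ and
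$\psi(s)\geq1/(6L_K)$. By (\ref{tail}),
\[
t_\theta\leq s+\frac{\log(1/\delta)}{\psi(s)}
\leq2L_K+6L_K\log\frac1\delta\leq6L_K\log\frac2\delta.
\]

It follows from (\ref{float}) and (\ref{radii}) that $0$ is an interior
point of $K_\delta$ and that $\diam K_\delta\leq12L_K\log(2/\delta)$. On the
other hand $0\in K$ and $\E\|X\|_2^2=dL_K^2$, so $\diam K\geq\sqrt d\,L_K$.
Finally, an inclusion $\lambda^{-1}(K-x)+x\subset K_\delta$ forces
$\lambda\geq\diam K/\diam K_\delta$.
\end{proof}

For fixed $\delta$ the order $\sqrt d$ cannot be improved. Indeed, the
Euclidean ball $K$ of unit volume has radius $\sqrt{d+2}\,L_K$, so the first
inequality in (\ref{radii}) gives
$d_{\mathfrak L}(K,K_\delta)\leq C(\delta)\sqrt d$.

\end{document}
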